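\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathscr{G}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Consensus of Hybrid Multi-agent Systems on Unrelated Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a hybrid multi-agent system whose continuous-time and discrete-time agents are divided into groups. Each group has its own clock, and the relative speeds of the clocks are unrestricted. The directed graph is fixed, the weights are bounded above and below, the delays are bounded on the receiver's clock, and the discrete-time agents keep a uniformly positive self-weight. First, consensus is shown to hold for all clocks if and only if the graph has a spanning tree and a combinatorial invariant, the width, equals one. For vector states, the width is the largest number of extreme opinions that can survive. Next, suppose that the continuous-time agents share one clock, the discrete-time agents share another, and both kinds occur in the root component. The width is then the greatest common divisor of the numbers of continuous-to-discrete edges on the cycles of that component. Finally, with three clocks, deciding whether consensus holds for all clocks is proved to be PSPACE-complete.
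\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{greement} on a common value through local averaging is the basic mechanism behind flocking, formation control and distributed estimation. Jadbabaie et al.\ \cite{jad}, Olfati-Saber and Murray \cite{osm}, and Ren and Beard \cite{ren} related this consensus problem to the connectivity of the communication graph. When all agents run at comparable speeds on a fixed graph, the exact condition is the existence of a directed spanning tree.

Much work has gone into relaxing the assumptions on timing. Bertsekas and Tsitsiklis \cite{bt} and Xiao and Wang \cite{xw} treated asynchronous agents with bounded update intervals and delays. Shi and Johansson \cite{sj} allowed arbitrarily weak links, provided that the weights of all persistent links are comparable. Hendrickx and Tsitsiklis \cite{ht} required comparable weights in the two directions of every cut, and Martin and Girard \cite{mg} let the ratio diverge slowly. Proskurnikov and Calafiore \cite{pc} extended balance conditions of this kind to delayed networks. In another direction, Blondel and Olshevsky \cite{bo} characterized the compact sets of stochastic matrices all of whose products reach consensus, and proved this property NP-hard to decide for finite sets.

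Zheng, Ma and Wang \cite{zmw} introduced hybrid multi-agent systems, in which continuous-time and discrete-time agents interact. They were motivated by mixed societies of animals and robots, and by the lack of a method for agents with different time scales. For two sampled-data protocols with a small enough sampling period, they proved that a spanning tree is again necessary and sufficient. Second-order agents were considered in \cite{zzmw}. In these papers, however, one discrete step always lasts one sampling period of the continuous-time agents, so the whole network still has a single time scale.

Populations of different kinds need not keep any such relation. One may work in bursts while another is nearly idle, and their roles may later be exchanged. The balance conditions above then fail. We ask which networks reach consensus however the time scales are related, assuming bounded weights, delays bounded on the receiver's clock, and positive self-weights. There are three contributions.

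First, for any division of the agents into groups with a common clock, we give a necessary and sufficient condition that involves only the graph and the groups. We also find how many extreme opinions can survive when it fails. Second, for one continuous and one discrete time scale, the condition becomes arithmetic: a spanning tree exists, and the numbers of continuous-to-discrete edges on the cycles of the root component are all zero or have no common factor. Thus the placement of the two kinds of agents, which does not affect the graph condition in \cite{zmw}, becomes decisive. Third, with three time scales the problem is PSPACE-complete, so no efficient test exists unless $\mathrm{P}=\mathrm{PSPACE}$.

Our obstruction to consensus adapts the avoiding sets of \cite{bo}, and we use the same pigeonhole argument. The additional step is to reduce all clocks, weights and delays to finitely many limiting operations, in which some groups are infinitely faster than the others. Such operations are familiar from stochastic complementation \cite{meyer}. Our arithmetic invariant has the same form as Schneider's formula for the period of the iteration matrix of an M-splitting \cite{sch}.

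Section II sets up the model and the tools. Section III treats arbitrarily many, two and three time scales in turn. Section IV works through examples, and Section V concludes.

\textbf{Notation:} We write $\I_n=\{1,\dots,n\}$, with $n\ge2$, and $\mathbb{Z}_P$ for the integers modulo $P$. For a function $\nu$ of time, $\nu[s,t]=\nu(t)-\nu(s)$ is its \emph{advance} on $[s,t]$. The closed convex hull is denoted by $\overline{\mathrm{conv}}$, and $z^+=\max\{z,0\}$.

\section{Preliminaries}

\subsection{Graph theory}

Let $\G$ be a directed graph on $\I_n$ without loops. If there is an edge from $j$ to $i$, we write $j\in\mathscr{N}_i$ and say that $i$ \emph{listens to} $j$. A \emph{chain} is a sequence of agents, each of which listens to the next. It is a directed walk read backwards, and it may consist of one agent. For $U\subseteq\I_n$, let $\partial U$ be the set of agents outside $U$ to which some agent of $U$ listens.

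The \emph{root component} $\R$ consists of the agents that can be reached by a chain from every agent. It is nonempty exactly when $\G$ has a directed spanning tree. It is then strongly connected, and $\partial\R=\emptyset$. Whenever $\R$ is used, a spanning tree is assumed.

The agents are partitioned into \emph{groups} $\V_1,\dots,\V_p$. A \emph{block} is the intersection of $\R$ with a union of groups. For a block $S\ne\R$ and $i\in\R$, let $\Gamma_S(i)$ be the set of agents $j\notin S$ that are reached from $i$ by a chain whose other agents all lie in $S$. This set is nonempty, and it equals $\{i\}$ if $i\notin S$. Put $\Gamma_S(X)=\bigcup_{i\in X}\Gamma_S(i)$. If only the agents of $S$ run for a long time, then $\Gamma_S(i)$ is the set of agents whose states determine that of $i$.

\begin{definition}\label{d:relay}
A \emph{relay of size} $r\ge2$ consists of blocks $S_1,\dots,S_q\neq\R$ whose union is $\R$, and pairwise disjoint nonempty sets $X^1,\dots,X^r\subseteq\R$, such that
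\[
\Gamma_{S_q}\circ\cdots\circ\Gamma_{S_1}(X^a)\subseteq X^a,\qquad a=1,\dots,r.
\]
The \emph{width} $W$ is the largest size of a relay, and $W=1$ if there is no relay.
\end{definition}

Given a relay, put $X_0^a=X^a$ and $X_k^a=\Gamma_{S_k}(X^a_{k-1})$ for $0<k<q$. Extend $S_k$ and $X_k^a$ with period $q$. Then
\begin{equation}\label{e:relay}
\Gamma_{S_k}(X_{k-1}^a)\subseteq X_k^a,\qquad k\in\mathbb{Z}.
\end{equation}
Sets that meet have images that meet, so $X_k^1,\dots,X_k^r$ are pairwise disjoint for every $k$.

\begin{lemma}\label{l:sub}
Let $\mathscr{H}$ be a strongly connected subgraph whose agent set $H\subseteq\R$ meets every group that meets $\R$. Then every set $X_k^a$ of a relay meets $H$, and $W$ is at most the width of $\mathscr{H}$. If $\mathscr{H}$ is undirected, then $W=1$.
\end{lemma}
{\it Proof.} Take a relay, and an infinite chain that starts in $X^a$ and eventually repeats a closed chain of $\mathscr{H}$ through all of $H$. Put a marker at its start. At step $k=1,2,\dots$, move the marker to the first position, at or after the current one, that lies outside $S_k$. This position exists because $H\not\subseteq S_k$, and by (\ref{e:relay}) it lies in $X_k^a$. The blocks cover $\R$, so the marker moves infinitely often and eventually stays in $H$. By periodicity, every $X_k^a$ meets $H$. The sets $S_k\cap H$ and $X^a\cap H$ therefore form a relay of $\mathscr{H}$.

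Suppose that $\mathscr{H}$ is undirected and has a relay. Let $E(x)$ be the sum of $(x_i-x_j)^2$ over its edges. Let $K_Sx$ be the unique minimizer of $E$ among the vectors that agree with $x$ outside $S$. By the maximum principle, $(K_Sx)_i$ is a convex combination of the $x_j$ with $j\in\Gamma_S(i)$. Hence $K_{S_1}\cdots K_{S_q}$ preserves the set of $x\in[0,1]^H$ with $x=0$ on $X^1$ and $x=1$ on $X^2$. Each $K_S$ strictly lowers $E$ unless it fixes $x$, so a minimizer of $E$ on this set is fixed by every $K_{S_k}$. It is then harmonic at every agent and thus constant, a contradiction. $\blacksquare$

\subsection{Hybrid multi-agent system}

A \emph{clock} is a nondecreasing, locally Lipschitz function $\nu$ on $[0,\infty)$ with $\nu(0)=0$ and $\nu(t)\to\infty$. Agent $i$ has a clock $\nu_i$, and agents of the same group have the same clock. Nothing relates the clocks of different groups.

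Agents $1,\dots,m$ are continuous-time agents. Every other agent $i$ is a discrete-time agent with update instants $0=t_0^i<t_1^i<\cdots\to\infty$, and its state is constant on $[t^i_k,t^i_{k+1})$. A group may contain both kinds. The dynamics are
\begin{equation}\label{e:sys}
\left\{
\begin{aligned}
&\dot x_i(t)=\dot\nu_i(t)\,u_i(t),&&i\in\I_m,\\
&x_i(t^i_{k+1})=x_i(t^i_k)+h^i_k\,u_i(t^i_k),\quad h_k^i=\nu_i[t^i_k,t^i_{k+1}],&&i\in\I_n\setminus\I_m,
\end{aligned}
\right.
\end{equation}
with the protocol
\begin{equation}\label{e:prot}
u_i(t)=\sum_{j\in\mathscr{N}_i}a_{ij}(t)\bigl(x_j(\rho_{ij}(t))-x_i(t)\bigr).
\end{equation}
The functions $a_{ij}$ and $\rho_{ij}$ are measurable, and $d_i(t)=\sum_{j\in\mathscr{N}_i}a_{ij}(t)$. We fix constants $\underline a,\bar d,h>0$, $\eta\in(0,1)$ and $\tau\ge0$ for which the following standing assumptions can be met.

(\textbf{A1}) $a_{ij}(t)\ge\underline a$ for $j\in\mathscr{N}_i$, and $d_i(t)\le\bar d$.

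(\textbf{A2}) Every discrete-time agent satisfies $h_k^i\le h$ and $h\,d_i(t)\le1-\eta$.

(\textbf{A3}) $0\le\rho_{ij}(t)\le t$ and $\nu_i[\rho_{ij}(t),t]\le\tau$.

The second protocol of \cite{zmw} is the case of constant weights, $p=1$, $\nu_i(t)=t$, $t_k^i=kh$ and $\rho_{ij}(t)=h\lfloor t/h\rfloor$. Between updates, (\ref{e:sys})--(\ref{e:prot}) is a linear Volterra equation, so each $x(0)$ determines a unique solution. Constants and linear combinations of solutions are solutions.

\begin{definition}
System (\ref{e:sys})--(\ref{e:prot}) \emph{reaches consensus} if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all $x(0)$. It reaches consensus \emph{on all time scales} if this holds for all clocks, update instants, weights and delays that satisfy (A1)--(A3).
\end{definition}

Put
\[
B=\tau+4h,\quad \kappa=\bar d/\eta,\quad \gamma=\min\{1,\underline ah\}e^{-3\kappa h},\quad\beta=e^{-\kappa(B+h)},\quad\lambda_0=1-\beta\gamma^n.
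\]
A \emph{$U$-round} is a compact interval on which the clock of every agent of $U$ advances by at least $B$. A \emph{round} is an $\I_n$-round. When we count the $U$-rounds in an interval, they are required to have disjoint interiors.

\begin{lemma}\label{l:basic}
Let $[T,T']$ be a $U$-round and $T'\le s\le t$. Let $y$ be a solution with $y_j\ge0$ on $[T,t]$ for all $j\in U\cup\partial U$.
\begin{itemize}
\item[(i)] For $i\in U$, we have $y_i(t)\ge e^{-\kappa(\nu_i[s,t]+h)}y_i(s)$.
\item[(ii)] Let $S\subseteq U$, and let $[s,t]$ contain $n$ $S$-rounds. If a chain from $i$ to $j$ lies in $S$, except possibly for $j$, then $y_i(t)\ge\gamma^ny_j(t')$ for some $t'\in[s,t]$.
\item[(iii)] Let $\delta\ge0$. If $y_i(s)\ge\delta$ for all $i\in U$, and $y_j\ge\delta$ on $[s,t]$ for all $j\in\partial U$, then $y_i\ge\beta\delta$ on $[s,t]$ for all $i\in U$.
\end{itemize}
\end{lemma}
{\it Proof.} For a continuous-time agent, let $\mu_i$ be the measure $d\nu_i$ and put $\hat y_{ij}(\theta)=y_j(\rho_{ij}(\theta))$. For a discrete-time agent, let $\mu_i$ have mass $h_k^i$ at $t^i_{k+1}$ and put $\hat y_{ij}(t^i_{k+1})=y_j(\rho_{ij}(t_k^i))$. In both cases $|\mu_i((s,t])-\nu_i[s,t]|\le h$. Also, the value $\hat y_{ij}(\theta)$ is at most $\tau+h$ old on the clock $\nu_i$, so it is nonnegative for $i\in U$ and $\theta\in[T',t]$. By (A2), $1-h^i_kd_i\ge e^{-\kappa h_k^i}$. Variation of constants therefore gives
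\begin{equation}\label{e:voc}
y_i(t)\ge e^{-\kappa\mu_i((s,t])}\Bigl(y_i(s)+\underline a\sum_{j\in\mathscr{N}_i}\int_{(s,t]}\hat y_{ij}\,d\mu_i\Bigr),\qquad i\in U.
\end{equation}
This proves (i).

For (ii), shorten the chain so that it has fewer than $n$ steps. If it has none, take $t'=t$. Otherwise let $i'$ be its second agent. Apply (\ref{e:voc}) on an interval $(s',t]$ with $\nu_i[s',t]=2h$, whose $\mu_i$-measure lies in $[h,3h]$. Some value of $\hat y_{ii'}$ there is at most its mean. Hence $y_i(t)\ge\gamma y_{i'}(t_1)$ for some $t_1\le t$ with $\nu_i[t_1,t]\le\tau+3h<B$. In particular, $t_1$ is later than the start of the last $S$-round. Repeat the argument from $(i',t_1)$. Each step uses up at most one $S$-round, and (ii) follows.

For (iii), let $g(\theta)$ be the supremum of $(\beta\delta-y_i)^+$ over $i\in U$ and over $[s,\theta]$. By (i), $y_i(\theta)\ge\beta\delta$ as long as $\nu_i[s,\theta]\le B$. From then on, agent $i$ uses only values dated after $s$. A discrete update forms a convex combination of earlier values, so it does not increase $g$. A continuous-time agent satisfies $(\beta\delta-y_i(\theta))^+\le\bar d\int_s^\theta g\,d\nu_i$. Thus $g(\theta)\le\bar d\sum_i\int_s^\theta g\,d\nu_i$, and Gronwall's inequality gives $g=0$. $\blacksquare$

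The last argument, started at time $0$, also shows that the states of a set $U$ with $\partial U=\emptyset$ stay between the smallest and the largest initial state in $U$.

\begin{lemma}\label{l:track}
Suppose that from every agent of $U$ some chain leaves $U$. Let $\Delta\ge0$, and let a solution satisfy $x_j\le c$ for $j\in\partial U$ and $x_i\le c+\Delta$ for $i\in U$ throughout $[s,t]$. If $[s,t]$ contains $(n+1)N$ $U$-rounds, then $x_i(t)\le c+\lambda_0^N\Delta$ for all $i\in U$.
\end{lemma}
{\it Proof.} Put $y=c+\Delta-x$. At the end of the first $n+1$ $U$-rounds, Lemma \ref{l:basic}(ii) gives $y_i\ge\gamma^n\Delta$ for all $i\in U$. By Lemma \ref{l:basic}(iii), $x_i\le c+\lambda_0\Delta$ from then until $t$. Now iterate. $\blacksquare$

\subsection{Clocks and relays}

Clocks can interleave in infinitely many ways. Nevertheless, every interval splits into a bounded number of pieces, on each of which every group is either fast or slow.

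\begin{lemma}\label{l:cut}
Let $U$ be a block that meets $k$ groups. Every compact interval can be cut into at most $n^k$ pieces, each labelled with a block $S\subseteq U$, so that the piece contains $n$ $S$-rounds if $S\neq\emptyset$, and the clocks of $U\setminus S$ advance on it by at most $B$.
\end{lemma}
{\it Proof.} We use induction on $k$, the case $k=0$ being trivial. If the interval contains $n$ $U$-rounds, label it $U$. Otherwise, cut off shortest $U$-rounds from the left as long as possible. This gives at most $n-1$ $U$-rounds and a remainder. On each of these parts, the clock of some group meeting $U$ advances by at most $B$. Remove that group from $U$ and apply the induction hypothesis to the part. $\blacksquare$

The next lemma says that among any $W+1$ root agents, two soon acquire a common source of influence, whose strength does not depend on the clocks.

\begin{lemma}\label{l:merge}
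There are $N_0\in\mathbb{N}$ and $\varepsilon\in(0,1)$, depending only on $n,\underline a,\bar d,h,\eta,\tau$, with the following property. Let $[T,t]$ contain $N_0$ rounds. Then it contains instants $T'\le T''$ such that $[T,T']$ is a round and, for any $i_0,\dots,i_W\in\R$, there are $a\ne b$ and $j\in\R$ with
\begin{equation}\label{e:merge}
\min\{y_{i_a}(T''),\,y_{i_b}(T'')\}\ge\varepsilon\,y_j(T')
\end{equation}
for every solution $y$ that is nonnegative on $\R$ during $[T,\infty)$.
\end{lemma}
{\it Proof.} Put $A=(n^n+1)B$, $Q=(n+1)^n$ and $N_0=1+Q(n^n+1)$. Let $T_0=T'$ be the end of the first round. For $l=1,\dots,Q$, let $T_l$ be the first instant with $\min_{i\in\R}\nu_i[T_{l-1},T_l]=A$. Then $T''=T_Q$ is at most $t$.

Cut each $[T_{l-1},T_l]$ by Lemma \ref{l:cut} with $U=\R$. Since $A>n^nB$, the labels of its pieces cover $\R$. To a piece with label $S\ne\R$, attach the map $\Gamma=\Gamma_S$. To a piece with label $\R$, attach the constant map $\Gamma(i)=\{j_l\}$, where $j_l\in\R$ satisfies $\nu_{j_l}[T_{l-1},T_l]=A$. On every piece $[s,s']$, parts (ii) and (i) of Lemma \ref{l:basic} give
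\begin{equation}\label{e:piece}
y_i(s')\ge\alpha\,y_j(s)\quad\text{for all }j\in\Gamma(i),\qquad\alpha=\gamma^ne^{-\kappa(A+h)}.
\end{equation}

Start from the sets $\{i_0\},\dots,\{i_W\}$ at time $T''$, and apply the attached maps backwards in time down to $T'$. If two of the resulting sets share an agent $j$, then (\ref{e:piece}) gives (\ref{e:merge}) with $\varepsilon=\alpha^{Qn^n}$.

Otherwise the $W+1$ sets are pairwise disjoint throughout. Then no label equals $\R$, and $W+1\le n$. There are at most $(W+2)^n\le Q$ tuples of $W+1$ disjoint sets, so the same tuple occurs at two of the instants $T_0,\dots,T_Q$. With the labels between these instants, read backwards, it forms a relay of size $W+1$. This is impossible. $\blacksquare$

Conversely, every relay can be realized by suitable clocks.

\begin{lemma}\label{l:real}
Given a relay and $\sigma\in(0,1)$, there are strictly increasing, piecewise linear clocks, and update instants with $h_k^i=h$, such that for all admissible weights and delays every solution with values in $[0,1]$ satisfies
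\begin{equation}\label{e:real}
\max_{i\in X^a}x_i(kq)\le\max_{i\in X^a}x_i(0)+\sigma\qquad\text{for all $a$ and all }k\in\mathbb{N}.
\end{equation}
Each interval $[(k-1)q,kq]$ is a round on which every clock advances by $O(\ln(k+1))$.
\end{lemma}
{\it Proof.} Choose positive integers $N_l=O(\ln(l+1))$ with $\sum_{l\ge1}\lambda_0^{N_l}\le\sigma/2$. Put $\sigma_l=2^{-l-1}\sigma\min\{h,1/\bar d\}$. On $[l-1,l]$, let all clocks be linear and write $S=S_{1-l}$. The groups that meet $\R\setminus S$ are slow, and their clocks advance by $\sigma_l$. Every other clock advances by the least amount that is at least $(n+1)N_lB$ and brings it to a multiple of $h$. A discrete-time agent updates whenever its clock is a multiple of $h$.

Since $\sum_l\sigma_l<h$, a slow discrete-time agent does not update in $(l-1,l]$. A slow continuous-time agent moves by at most $\bar d\sigma_l$.

Let $c_l=\max\{x_i(l):i\in X^a_{-l}\}$. Let $U$ be the set of agents reached from $X^a_{-l}\cap S$ by chains inside $S$. By (\ref{e:relay}), both $\partial U$ and $X^a_{-l}\setminus S$ consist of slow agents of $X^a_{1-l}$. Lemma \ref{l:track} with $\Delta=1$ gives
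\[
c_l\le c_{l-1}+\bar d\sigma_l+\lambda_0^{N_l}.
\]
Summing over $l$ proves (\ref{e:real}). The last assertion holds because the blocks cover $\R$. $\blacksquare$

\section{Main results}

We first allow any number of time scales. We then evaluate the resulting criterion for two time scales, and show that it is intractable for three.

\subsection{Case 1: Any number of time scales}

Let $N(t)$ be the largest number of rounds in $[0,t]$, and let $\Delta_0=\max_{i,j}|x_i(0)-x_j(0)|$.

\begin{theorem}\label{t:main}
Under (A1)--(A3), system (\ref{e:sys})--(\ref{e:prot}) reaches consensus on all time scales if and only if $\G$ has a directed spanning tree and $W=1$. In that case, all states converge to a common limit $x^*$, and
\begin{equation}\label{e:rate}
|x_i(t)-x^*|\le c\,\lambda^{N(t)}\Delta_0,
\end{equation}
where $c>0$ and $\lambda\in(0,1)$ depend only on $n,\underline a,\bar d,h,\eta,\tau$. Otherwise, there are strictly increasing clocks, with all steps equal to $h$, under which consensus fails for every admissible choice of weights and delays.
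\end{theorem}
{\it Proof.} \textbf{(Sufficiency)} Let $\overline x(T)$ and $\underline x(T)$ be the supremum and infimum of $x_i(\theta)$ over $i\in\R$ and $\theta\ge T$. Their difference $\Delta(T)$ is nonincreasing and at most $\Delta_0$.

Let $[T,t]$ contain $N_0$ rounds, and consider the solutions $y=\overline x(T)-x$ and $z=x-\underline x(T)$. In Lemma \ref{l:merge}, let $i_0$ minimize $y_i(T'')$ over $\R$, and let $i_1$ minimize $z_i(T'')$. Since $y_j+z_j=\Delta(T)$, we obtain
\[
\min_{i\in\R}y_i(T'')+\min_{i\in\R}z_i(T'')\ge\varepsilon\Delta(T).
\]
Lemma \ref{l:basic}(iii), applied to $y$ and $z$ with $U=\R$, now gives
\begin{equation}\label{e:contr}
\Delta(t)\le\Delta(T'')\le(1-\beta\varepsilon)\Delta(T).
\end{equation}
Hence the root states have a common limit $x^*$. After the first $\lfloor N(t)/2\rfloor$ rounds, they stay within $(1-\beta\varepsilon)^{\lfloor N(t)/(2N_0)\rfloor}\Delta_0$ of it. On the remaining rounds, apply Lemma \ref{l:track} to $x$ and $-x$ with $U=\I_n\setminus\R$. This yields (\ref{e:rate}).

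\textbf{(Necessity)} Without a spanning tree, there are two disjoint nonempty sets with empty boundary. They keep the values $0$ and $1$ forever if they start with them. If $W\ge2$, take the clocks of Lemma \ref{l:real} with $\sigma=1/4$. Let $x_i(0)=0$ on $X^1$ and $x_i(0)=1$ elsewhere. Apply (\ref{e:real}) to $x$ and to $1-x$. At all instants $kq$, we have $x_i\le1/4$ on $X^1$ and $x_i\ge3/4$ on $X^2$. $\blacksquare$

The width also measures how badly consensus can fail. Let the states lie in $\mathbb{R}^d$, with (\ref{e:sys})--(\ref{e:prot}) acting on each coordinate. Define the \emph{limit hull}
\[
K=\bigcap_{T\ge0}\overline{\mathrm{conv}}\{x_i(t):i\in\I_n,\ t\ge T\}.
\]
Its extreme points are the extreme opinions that survive.

\begin{theorem}\label{t:hull}
Assume (A1)--(A3), and let $\G$ have a directed spanning tree. For all clocks and initial states, $K$ is a polytope with at most $W$ vertices. If $d\ge2$, there are clocks and initial states for which it has exactly $W$ vertices.
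\end{theorem}
{\it Proof.} For an affine function $\ell$, the values $\ell(x_i)$ form a scalar solution. Lemma \ref{l:track} with $U=\I_n\setminus\R$ shows that
\begin{equation}\label{e:inf}
\min_K\ell=\liminf_{t\to\infty}\min_{i\in\I_n}\ell(x_i(t))=\liminf_{t\to\infty}\min_{i\in\R}\ell(x_i(t)).
\end{equation}
A compact convex set in $\mathbb{R}^d$ is the closed convex hull of its exposed points \cite[Sec.~18]{rock}. It therefore suffices to rule out $W+1$ exposed points.

Suppose that they exist. Choose affine functions $\ell_0,\dots,\ell_W$ that are nonnegative on $K$ and vanish there only at the respective points. For some $\delta>0$, we have $\ell_a+\ell_b\ge2\delta$ on $K$ whenever $a\ne b$. Fix $\sigma>0$ and put $y^a_i=\ell_a(x_i)+\sigma$. For large $T$, all agents satisfy $y^a_i\ge0$ and $y_i^a+y_i^b\ge\delta$ on $[T,\infty)$. Take $T',T''$ from Lemma \ref{l:merge}. By (\ref{e:inf}) and Lemma \ref{l:basic}(iii), there are $i_a\in\R$ with $y^a_{i_a}(T'')\le\sigma/\beta$. Then (\ref{e:merge}) gives $2\sigma/\beta\ge\varepsilon\delta$, which is false for small $\sigma$.

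For the second assertion, we may assume $W\ge2$. Take a relay of size $W$ and distinct points $v_1,\dots,v_W$ on a circle, with convex hull $K_0$. Start the agents of $X^a$ at $v_a$ and all remaining agents at $v_1$, so that $K\subseteq K_0$. Choose affine functions $\ell_a:K_0\to[0,1]$ that vanish only at $v_a$. For small $\sigma$, the sets $\{v\in K_0:\ell_a(v)\le\sigma\}$ are disjoint. Under the clocks of Lemma \ref{l:real}, $\min_K\ell_a\le\sigma$. Each of these $W$ sets thus contains a vertex of $K$. $\blacksquare$

\begin{remark}
When $W\ge2$, the tolerable imbalance between the clocks has logarithmic order. By Lemma \ref{l:real}, consensus can fail when no clock advances by more than $O(\ln(k+1))$ in the $k$-th round. Conversely, suppose that time is divided into rounds and that, for large $k$, no clock advances by more than $(\ln k)/(\kappa n)$ in the $k$-th one. Fix any $j\in\R$. On the $n+1$ rounds ending with the $k$-th, Lemma \ref{l:basic}(i)--(ii) gives (\ref{e:merge}) for all pairs of root agents, with $\varepsilon=\gamma^ne^{-\kappa h}/k$. The product of the factors in (\ref{e:contr}) then tends to zero, and consensus follows for any width.
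\end{remark}

Theorem \ref{t:main} and Lemma \ref{l:sub} give a design rule that does not depend on the size of the network.

\begin{corollary}\label{c:links}
Assume (A1)--(A3), and let $\G$ have a directed spanning tree. Choose one root agent from each group that meets $\R$, and connect the chosen agents by a tree of two-way links. With these at most $p-1$ links, the system reaches consensus on all time scales.
\end{corollary}

The criterion also covers damped second-order agents. Give each agent a position $x_i$ and a velocity $v_i$. Let them evolve as in (\ref{e:sys}), with inputs $v_i$ and $-k_0v_i+u_i$ respectively.

\begin{corollary}
Assume (A1)--(A3), $k_0>2\sqrt{\bar d}$ and $hk_0<2$. The second-order agents reach a common position and zero velocity on all time scales if and only if $\G$ has a directed spanning tree and $W=1$.
\end{corollary}
{\it Proof.} Put $\xi_i=x_i+2v_i/k_0$. The inputs of $x_i$ and $\xi_i$ are
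\[
\frac{k_0}{2}(\xi_i-x_i)\qquad\text{and}\qquad\Bigl(\frac{k_0}2-\frac{2d_i}{k_0}\Bigr)(x_i-\xi_i)+\frac2{k_0}\sum_{j\in\mathscr{N}_i}a_{ij}\bigl(x_j(\rho_{ij})-\xi_i\bigr).
\]
This is a first-order system with $2n$ agents that satisfies (A1)--(A3) with other constants. Its graph has a spanning tree exactly when $\G$ does. On the position agents, each $\Gamma_S$ acts as in $\G$, so a relay of $\G$ is a relay of the new graph. Conversely, the composed map of a relay of the new graph takes values among the position agents, so it restricts to a relay of $\G$. The widths are equal, and Theorem \ref{t:main} applies. $\blacksquare$

\subsection{Case 2: Two time scales}

In this subsection, the groups are $\I_m$ and $\I_n\setminus\I_m$. The main instance is
\begin{equation}\label{e:two}
\left\{
\begin{aligned}
&\dot x_i(t)=\sum_{j\in\mathscr{N}_i}a_{ij}(x_j(t)-x_i(t)),&&i\in\I_m,\\
&x_i(t_{k+1})=x_i(t_k)+h\sum_{j\in\mathscr{N}_i}a_{ij}(x_j(t_k)-x_i(t_k)),&&i\in\I_n\setminus\I_m.
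\end{aligned}
\right.
\end{equation}
Here the weights are positive constants, $hd_i<1$ for $i>m$, and the instants $0=t_0<t_1<\cdots\to\infty$ are arbitrary.

For each directed cycle in $\R$, count its edges from a continuous-time agent to a discrete-time agent. Let $\omega$ be the greatest common divisor of these counts, with $\omega=0$ if $\R$ contains only one kind of agent.

\begin{theorem}\label{t:two}
For these two groups, $W=\max\{\omega,1\}$. Hence, under (A1)--(A3), system (\ref{e:sys})--(\ref{e:prot}) reaches consensus on all time scales if and only if $\G$ has a directed spanning tree and $\omega\le1$. The same condition is necessary and sufficient for (\ref{e:two}) to reach consensus for every sequence $(t_k)$.
\end{theorem}
{\it Proof.} Let $C=\R\cap\I_m$ and $D=\R\setminus C$. If one of them is empty, the only block other than $\R$ is empty, and $W=1$. Assume that both are nonempty, so $\omega\ge1$.

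Define the \emph{count} of a chain as its number of steps from $D$ to $C$, and put $F=\Gamma_D\circ\Gamma_C$. For $i\in C$, the set $F^l(i)$ consists of the ends of the chains from $i$ that have count $l$ and finish with a step from $D$ to $C$. Closed chains in $\R$ have counts divisible by $\omega$. Hence there is $\phi:\R\to\mathbb{Z}_\omega$ that increases by one along the steps from $D$ to $C$ and is unchanged along all other steps.

The sets $C_a=C\cap\phi^{-1}(a)$ satisfy $F(C_a)\subseteq C_{a+1}$, so they are all nonempty. If $\omega\ge2$, they form a relay with the blocks $C,D$ repeated $\omega$ times. Thus $W\ge\omega$.

Suppose that there is a relay of size greater than $\omega$. Delete its empty blocks, and shift it cyclically so that it starts with $C$ and ends with $D$. Since $\Gamma_S\circ\Gamma_S=\Gamma_S$, its composed map is a power of $F$. Each $X^a$ contains its own image, and therefore meets $C$. So two different sets contain agents $i,i'\in C$ with $\phi(i)=\phi(i')$.

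Fix $j'\in D$ that listens to some $j\in C$. The counts of the closed chains at $j'$ are closed under addition. Their greatest common divisor is $\omega$, because any cycle in $\R$ can be spliced into such a chain. They therefore include all large multiples of $\omega$. Chains from $i$ and from $i'$ to $j'$ have congruent counts, so they can be prolonged to have equal counts. Thus $j\in F^l(i)\cap F^l(i')$ for some $l$, and the images of $i$ and $i'$ meet under all higher powers of $F$. This contradicts the definition of a relay. Hence $W=\omega$, and Theorem \ref{t:main} gives the second assertion.

System (\ref{e:two}) has the form (\ref{e:sys})--(\ref{e:prot}), with the clock $t$ on $\I_m$ and the piecewise linear clock $\nu(t_k)=kh$ on the other group. Conversely, the clocks of Lemma \ref{l:real} are strictly increasing. Taking the clock of $\I_m$ as the time variable turns that counterexample, with constant weights and no delays, into an instance of (\ref{e:two}). $\blacksquare$

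\begin{remark}
The number $\omega$ is found by one graph search. Take a search tree of chains from one root agent, and let $\psi(i)$ be the count of the tree chain ending at $i$. Then $\omega$ is the greatest common divisor of the numbers $\psi(i)+\mathrm{count}(i,j)-\psi(j)$ over $i\in\R$ and $j\in\mathscr{N}_i$. The formula for $W$ holds for any partition into two groups, since its proof does not use the kinds of the agents.
\end{remark}

\subsection{Case 3: Three time scales}

We use the problem \textsc{Periodic SAT}. Its input is a formula $\varphi(z_1,\dots,z_{2L})$ in conjunctive normal form. It asks whether there is a sequence $z_1,z_2,\ldots\in\{0,1\}$ such that
\begin{equation}\label{e:sat}
\varphi(z_{lL+1},\dots,z_{lL+2L})\ \text{is true for all }l\ge0.
\end{equation}
This problem is PSPACE-complete \cite{orlin}, \cite[Ch.~19]{papa}. A solution is an infinite walk in a finite graph on $\{0,1\}^L$, so a periodic solution exists whenever any solution does. We may assume that no clause contains a variable twice.

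\begin{theorem}\label{t:three}
Given $\G$ and its groups, it is PSPACE-complete to decide whether system (\ref{e:sys})--(\ref{e:prot}), under (A1)--(A3), reaches consensus on all time scales. This remains true for strongly connected graphs with three groups, one of continuous-time agents and two of discrete-time agents.
\end{theorem}
{\it Proof.} To find a relay, guess $X^1,X^2$ and then guess the blocks one at a time. Besides $X^1,X^2$, only their current images and the union of the blocks need to be stored. By Savitch's theorem \cite{papa} and Theorem \ref{t:main}, the problem is in PSPACE. For hardness, we construct a graph that has a relay if and only if (\ref{e:sat}) has a solution. This suffices because PSPACE is closed under complement.

The agents of $\V_3$ are called \emph{stations}, and those of $\V_1\cup\V_2$ \emph{connectors}. A \emph{passage} from a station $o$ to a station $o'$ has two connectors of its own, $c_1\in\V_1$ and $c_2\in\V_2$. There are three kinds:
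\begin{itemize}
\item a \emph{neutral} passage consists of the two chains $o,c_1,o'$ and $o,c_2,o'$;
\item a \emph{positive} passage is the chain $o,c_1,c_2,o'$;
\item a \emph{negative} passage is the chain $o,c_2,c_1,o'$.
\end{itemize}
Let $P=4L$. The \emph{ring} has stations $o_s$, $s\in\mathbb{Z}_P$, and a neutral passage from each $o_s$ to $o_{s+1}$. For every clause, add a \emph{string} of $2P$ consecutive passages that leads from $o_0$ to $o_1$ through new stations. Number its passages $0,\dots,2P-1$. Passage $4(v-1)$ is positive if the clause contains $z_v$, and negative if it contains $\neg z_v$. All other passages are neutral.

This graph is strongly connected and is built in polynomial time. The width does not depend on the kinds of the agents, so we may let the stations be the continuous-time agents. We view a set of agents as a set of tokens. The map $\Gamma_S$ moves each token along all chains until it leaves $S$, copying it at branchings.

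\textbf{(A solution gives a relay.)} Take a periodic solution. We list the blocks in \emph{beats} $b=0,1,2,\dots$. Every odd beat is $\V_3,\V_1,\V_2,\V_1$. The beats $4(v-1)$ and $4(v-1)+2$ are both $\V_3,\V_1,\V_2$ if $z_v=0$, and both $\V_3,\V_2,\V_1$ if $z_v=1$.

A token that starts a beat at a station crosses each outgoing passage within that beat and leaves no copy behind, with two exceptions. A positive passage entered in a beat $\V_3,\V_2,\V_1$ takes exactly two beats, and so does a negative passage entered in a beat $\V_3,\V_1,\V_2$.

Start beat $0$ with a red token at $o_0$ and a blue token at $o_{-2}$. Consider a token that enters a string in beat $b_0=lP$ or $b_0=lP+2$. Until it is delayed, it enters passage $e$ in beat $b_0+e$. At passage $4(v-1)$ it therefore meets a beat that encodes $z_{lL+v}$. So it is delayed at the first true literal of the clause, and such a literal exists by (\ref{e:sat}). Afterwards it enters the positive and negative passages in odd beats, and is not delayed again. It stands at $o_1$ at the start of beat $b_0+2P+1$, as does the copy that stayed on the ring.

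By induction, the following holds at the start of every beat $b$. On the ring, the red tokens are at $o_b$ and the blue tokens are at $o_{b-2}$. Off the ring, a token on passage $e$ or at its initial station is red if $b-e\equiv0,1$, and blue if $b-e\equiv2,3\pmod4$.

Choose a period of the beats that is a multiple of $P$. Let $X^1$ and $X^2$ collect the positions of the red and of the blue tokens at all multiples of this period. These sets are disjoint, and the blocks of one period map each into itself. They form a relay.

\textbf{(A relay gives a solution.)} Take a relay without empty blocks. By Lemma \ref{l:sub}, every $X_k^1$ and every $X_k^2$ meets the ring.

We first exclude the blocks $\V_g\cup\V_3$, $g\in\{1,2\}$. Suppose that such a block acts while one of the two sets contains a ring station or a ring connector of $\V_g$. The image of that set contains all ring connectors of $\V_{3-g}$. The image of the other set contains at least one of them, which contradicts disjointness.

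Now follow a token of $X^a_k$ on the ring. If it is on a connector, its first move is made by a block that does not contain $\V_3$, so it lands on a station. From then on, $X_k^a$ always contains a ring station or both connectors of a ring passage. Indeed, $\V_3$ turns the first situation into the second, the blocks inside $\V_1\cup\V_2$ turn the second into the first, and $\V_g\cup\V_3$ is impossible in either. By periodicity, $\V_g\cup\V_3$ never occurs.

The sequence of blocks thus splits into beats. Each beat is a run of blocks $\V_3$ followed by a run of blocks inside $\V_1\cup\V_2$. A token at $o_s$ at the start of a beat has a copy at $o_{s+1}$ at the start of the next. Let $Z^a\subseteq\mathbb{Z}_P$ be the set of $s$ such that the $a$-th set contains $o_{b+s}$ at the start of beat $b$, for some $b$ and hence for all later $b$. The sets $Z^1$ and $Z^2$ are nonempty and disjoint. In particular, $Z^1$ is closed neither under adding $1$ nor under subtracting $1$.

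Suppose that some beat does not involve $\V_g$, where $g\in\{1,2\}$. Then there are arbitrarily late $b$ such that beat $b$ does not involve $\V_g$ and beat $b+1$ does. A token at $o_{b+s}$ leaves a copy on the connector $c_g$, and this copy stands at $o_{b+s+1}$ at the start of beat $b+2$. So $Z^1$ is closed under subtracting $1$, a contradiction.

Every beat therefore involves both $\V_1$ and $\V_2$. Consequently, it carries tokens from the stations across all positive passages or across all negative passages. Put $\zeta_b=0$ if beat $b$ does the former, and $\zeta_b=1$ otherwise.

Choose $s\in Z^1$ with $s+1\notin Z^1$. Take $b_0\equiv-s\pmod P$ so large that the first set contains $o_0$ at the start of all beats $b_0+lP$, $l\ge0$. Define $z_v=\zeta_{b_0+4(v-1)}$. If a clause were false for some $l$ in (\ref{e:sat}), a token entering its string in beat $b_0+lP$ would cross every passage in one beat. It would stand at $o_1$ at the start of beat $b_0+lP+2P$, which would give $s+1\in Z^1$. Hence $(z_v)$ satisfies (\ref{e:sat}). $\blacksquare$

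\begin{remark}
Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither consensus on all time scales nor its failure can always be certified by an object that is checkable in polynomial time. With three groups, this excludes any exact criterion based on such certificates, whether they are labellings of the graph or Lyapunov functions.
\end{remark}

\section{Simulations}

The examples below are small enough to be iterated by hand, so we give exact formulas in place of numerical plots. All weights equal $1$, and $h=1/2$.

\begin{example}
Consider (\ref{e:two}) with $n=4$ and $m=2$, on the ring given by the closed chain $1,3,2,4,1$. The two kinds of agents alternate, so $\omega=2$. The vector $\zeta=[x_1-x_2,\ x_3-x_4]^T$ satisfies
\[
\zeta(t_{k+1})=\Phi(t_{k+1}-t_k)\zeta(t_k),\qquad
\Phi(\delta)=\begin{bmatrix}e^{-\delta}&1-e^{-\delta}\\-1/2&1/2\end{bmatrix}.
\]
Over an update interval of length $\delta$, the quantity $x_1+x_2-x_3-x_4$ is multiplied by $e^{-\delta}-1/2$. The matrix $\Phi(\delta)$ has determinant $1/2$ and trace in $(1/2,3/2)$. Thus every constant update period leads to consensus.

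Now, for $l=1,2,\dots$, use one update interval of length $(l+4)\ln2$, followed by a burst of $l+4$ intervals of total length $2^{-l-4}$. In the maximum row sum norm, every $\Phi(\delta)$ has norm $1$. The product over the $l$-th cycle is within $6\cdot2^{-l-4}$ of
\[
\Bigl(\lim_{N\to\infty}\Phi(0)^N\Bigr)\Phi(\infty)=\begin{bmatrix}0&1\\0&-1\end{bmatrix}.
\]
This matrix maps $[1,-1]^T$ to its negative, and the errors sum to $3/8$. From $\zeta(0)=[1,-1]^T$, we therefore get $|x_1-x_2|\ge5/8$ at the end of every cycle. Consensus fails, as Theorem \ref{t:two} predicts.
\end{example}

\begin{example}
Arrange the same agents along the closed chain $1,2,3,4,1$. The graph is still a directed ring, but now $\omega=1$. By Theorem \ref{t:two}, every sequence of update instants leads to consensus. The same holds in Example 1 once the link between agents $1$ and $3$ is made two-way, in agreement with Corollary \ref{c:links}.
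\end{example}

\begin{example}
Take the ring $1,2,3,1$ with three groups of one agent each. The blocks $\{2\},\{1\},\{3\}$ interchange the sets $\{1\}$ and $\{2\}$. Applied twice, they form a relay, so consensus fails for some clocks. If any two of the agents share a clock, the two-group formula gives $W=1$, and consensus holds on all time scales.
\end{example}

\section{Conclusions}

Hybrid multi-agent systems with unrelated group clocks were studied on a fixed graph, with bounded weights, delays bounded on the receiver's clock, and positive self-weights. Consensus on all time scales is equivalent to the existence of a spanning tree together with width one. In general, the width is the largest number of extreme opinions that can survive. With two time scales, the width is determined by a greatest common divisor and is found by one graph search. With three, the consensus problem is PSPACE-complete. The constants in the convergence rate have not been optimized. Exact conditions on a given family of clocks when $W\ge2$, and gossip protocols in which the clocks belong to the links, are left for future work.

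\end{document}
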